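\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\oU}{\overline U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Optimal encoding of arbitrary domains\\ for learning solution operators of PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural operator for PDEs on varying domains sees the domain through a finite code. We determine how long this code must be when the domain is an arbitrary open subset of the unit cube in $\R^d$, with no restriction on regularity or topology, and the solution operator of the Dirichlet problem is to be recovered with error $\eps$ in the $L^2$ operator norm. Up to constants, the necessary and sufficient number of bits is $\eps^{-d/2}$ for $d=2,3$, it is $\eps^{-2}\log^2(1/\eps)$ for $d=4$, and it is $\eps^{2-d}\log(1/\eps)$ for $d\ge5$. This is a sharp quantitative form of the compactness theorem of Dal Maso and Mosco. For $d=2,3$ the least number of real inputs of a continuous geometry encoder also has order $\eps^{-d/2}$. Thus one MIONet with $n$ geometric inputs attains error $O(n^{-2/d})$ on all open sets, and this rate is optimal. The code describes a multilevel solver whose cost is proportional to its length. In the appendix we show that the same code serves when the coefficient and the boundary values also vary.
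\end{abstract}

\section{Introduction}

Neural operators such as DeepONet \cite{deeponet}, FNO \cite{fno} and MIONet \cite{mionet} approximate the map from the data of a PDE to its solution. In many applications the domain is part of the data. Geo-FNO \cite{geofno} handles this by deforming each domain to a reference one. Xiao, Jin and Tang \cite{xjt} showed that MIONet accepts inputs from any metric space that admits continuous finite-dimensional discretizations and reconstructions. They verified this condition for Lipschitz polar regions, which they encode by finitely many radii, and they named more complicated regions as the next goal.

Their later framework \cite{xjt2} covers further families with a common reference domain, and Zhu and Jin \cite{zhujin} give a general approximation principle for geometric inputs. Harbrecht and Schwab \cite{hs} prove approximation rates for diffeomorphic domains given by a summable affine parametrization. These results leave a basic question open. If the shape and the topology are unrestricted, how many numbers must the network be told about the domain?

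For convex sets and for sets with smooth boundary, the corresponding question in the Hausdorff distance was answered by Bronshtein \cite{bron} and Dudley \cite{dudley}. For general open sets that distance does not control the solution, and the natural distance is the one between solution operators. In this distance the open subsets of a cube are precompact, and Dal Maso and Mosco \cite{dmm} identified the compact completion as the space of capacitary measures. To our knowledge, the order of its metric entropy was not known. Multiscale methods for rough elliptic operators \cite{mp,owhadi,fp} rest on the $H^1$ estimate. When the operator is expressed in fixed piecewise polynomial bases, they lead to $\eps^{-d}$ numbers, times logarithms. The exponent $d/2$ is familiar for classes of \emph{functions} with two integrable derivatives \cite{bs}; see also Hisamoto \cite{hisamoto} for the $L^1$ entropy of functions whose Laplacian is a finite measure. Here we must encode an \emph{operator}, that is, the solutions for all right-hand sides at once.

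Our approach has two steps. First we show that one measure, built from the solution with right-hand side $1$, controls the singularities of all solutions. It yields a hierarchy of meshes of optimal size. Then we predict the operator on each mesh from the operator on the preceding one, using local data whose total amount is proportional to the size of the finest mesh. Several tools are borrowed: partitions adapted to a measure and their encoding by trees \cite{bs,cddd}, piecewise polynomial wavelets \cite{alpert}, the screening effect of local averages and its multilevel use \cite{mp,owhadi}, weighted energy estimates \cite{agmon}, and Borsuk's theorem as a lower bound for continuous encoders \cite{dhm}. The contributions are as follows:
\begin{itemize}
\item We find the exact order of the metric entropy of the space of all open sets in every dimension $d\ge2$. The order changes at $d=4$, where the fundamental solution ceases to be locally square integrable.
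\item We construct a continuous encoder for all open sets whose dimension is optimal for $d=2,3$, and optimal up to one logarithm for $d\ge4$. With $n$ numbers its error is $O(n^{-1})$ in the plane and $O(n^{-2/3})$ in space. For comparison, $n$ radii cannot do better than $n^{-1}$ and $n^{-1/2}$, even on Lipschitz polar regions.
\item We give an explicit decoder of linear cost. For $d=2,3$, once an arbitrary open set has been encoded, each Poisson problem on it is solved with error $O(h^2)$ in $O(h^{-d})$ operations.
\end{itemize}

Section \ref{sec:setup} formulates the problem. Section \ref{sec:theory} states the theorems and proves the upper bounds. Section \ref{sec:examples} contains the families of regions that give the lower bounds, and Section \ref{sec:concl} concludes.

\section{Problem setup}\label{sec:setup}

Let $D=(0,1)^d$ with $d\ge2$, and let $U$ be the set of all open subsets of $D$. For $\Omega\in U$ and $f\in L^2(D)$, let $G_\Omega f\in H^1_0(\Omega)$ be the weak solution of
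\begin{equation}
\begin{cases}-\Delta u=f&\text{in }\Omega,\\ u=0&\text{on }\partial\Omega,\end{cases}
\end{equation}
extended by zero. Variable coefficients and boundary values are treated in Appendix \ref{app}. We write $\norm\cdot$ for the norm of $L^2(D)$ and for the operator norm on $\mathcal L=\mathcal L(L^2(D))$. We identify $\Omega$ with $G_\Omega$, so that $U$ has the metric $\norm{G_\Omega-G_{\Omega'}}$. Its closure in $\mathcal L$ is denoted by $\oU$.

The elements of $\oU$ are nonnegative and self-adjoint, and they are uniformly bounded from $L^2(D)$ to $H^1_0(D)$. If $\Pi$ is the projection onto piecewise constants on a grid of width $h$, it follows that $\norm{G-\Pi G\Pi}\le Ch$ on $\oU$. Hence $\oU$ is compact.

\begin{definition}
The \textbf{entropy} $\mathsf H(\eps)$ is $\log_2$ of the least size of a subset of $U$ that comes within distance $\eps$ of every $\Omega\in U$. The \textbf{encoding dimension} $\mathsf n(\eps)$ is the least $n$ for which there are continuous maps $\phi:\oU\to\R^n$ and $\psi:\R^n\to\mathcal L$ with
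\[
\sup_{G\in\oU}\norm{G-\psi(\phi(G))}\le\eps .
\]
\end{definition}

The second quantity is a quantitative counterpart of the projection assumption of \cite{xjt}. We allow the reconstruction to be an operator rather than a domain, since this is all that MIONet needs. Below, $c,C>0$ are constants that may change from line to line. Unless stated otherwise they depend only on $d$, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Theory and method}\label{sec:theory}

\subsection{MIONet for arbitrary domains}

Put
\begin{equation}
N(\eps)=\begin{cases}
\eps^{-d/2},&d=2,3,\\
\eps^{-2}\log^2(1/\eps),&d=4,\\
\eps^{2-d}\log(1/\eps),&d\ge5.
\end{cases}
\end{equation}
The following statements hold for $0<\eps\le\eps_0(d)$.

\begin{theorem}[entropy]\label{thm:bits}
For every $d\ge2$ we have $\mathsf H(\eps)\asymp N(\eps)$.
\end{theorem}

\begin{theorem}[encoding dimension]\label{thm:dim}
For $d=2,3$ we have $\mathsf n(\eps)\asymp\eps^{-d/2}$. For $d\ge4$,
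\[
cN(\eps)/\log(1/\eps)\le\mathsf n(\eps)\le CN(\eps).
\]
The lower bounds do not require $\psi$ to be continuous. The upper bounds are attained by a finite sum $\psi=\sum_k\lambda_kG_{\Omega_k}$, where the $\lambda_k\in C(\R^n)$ are nonnegative, sum to one on $\phi(\oU)$, and satisfy
\begin{equation}\label{eq:dictionary}
\lambda_k(\phi(G))>0\quad\Longrightarrow\quad\norm{G-G_{\Omega_k}}\le\eps .
\end{equation}
\end{theorem}

\begin{theorem}[fast decoder]\label{thm:fast}
For every $G\in\oU$ there are a partition of $D$ into at most $CN(\eps)$ dyadic cubes and an operator $\widehat G$ with $\norm{G-\widehat G}\le\eps$, such that $\widehat Gf$ is piecewise quadratic on the partition. Its coefficients are obtained in $CN(\eps)$ arithmetic operations from the moments of $f$ of degree at most two on the cubes and from $CN(\eps)$ numbers that do not depend on $f$.
\end{theorem}

\begin{corollary}[approximation by MIONet]
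There are $n\le CN(\eps)$, a continuous $\phi:\oU\to\R^n$, and finitely many $g_k\in C(\R^n)$ and $v_k,u_k\in L^2(D)$ such that
\begin{equation}
\sup_{\Omega\in U}\ \sup_{\norm f\le1}\Big\lVert G_\Omega f-\sum_kg_k(\phi(\Omega))\,\ip f{v_k}\,u_k\Big\rVert\le\eps .
\end{equation}
For $d=2,3$, any such estimate forces $n\ge c\eps^{-d/2}$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:dim} with $\eps/2$ and replace each compact operator $G_{\Omega_k}$ by a finite-rank operator within distance $\eps/2$. The last assertion is the lower bound for $\mathsf n(\eps)$.
\end{proof}

The rest of this section proves Theorem \ref{thm:fast} and the upper bounds in Theorems \ref{thm:bits} and \ref{thm:dim}.

\subsection{Meshes adapted to a domain}

Let $\cD_i$ be the set of dyadic subcubes of $D$ of side $2^{-i}$. In this section all cubes are dyadic, and $Q$ has side $\ell_Q$ and center $x_Q$. Let $P_Q$ be the orthogonal projection onto the functions that are polynomials of degree at most two on $Q$ and vanish elsewhere. Let $\pi_Qu$ be the polynomial on all of $D$ that agrees with $P_Qu$ on $Q$. Set
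\[
\gamma_Q(y)=\Big(1+\frac{\dist(y,Q)}{\ell_Q}\Big)^{-d-1},\qquad
\omega(Q,Q')=\frac{\diam(Q\cup Q')}{\min(\ell_Q,\ell_{Q'})}.
\]
Then $\gamma_Q\le\gamma_S$ for $Q\subset S$. With $3S$ denoting the concentric dilate,
\begin{equation}\label{eq:gamma}
\sum_{Q\in\cD_i}\gamma_Q\le C,\qquad
\sum_{Q\in\cD_i,\ Q\subset3S}\gamma_Q\le C\gamma_S\quad\text{if }2^{-i}\le\ell_S .
\end{equation}
On $5S$ the second bound follows from the first. Outside $5S$ it holds because there are at most $C(2^i\ell_S)^d$ terms, each at most $C(2^i\dist(y,S))^{-d-1}$.

For fixed $Q$ and $\Lambda\ge1$, the cubes with $\omega(Q,Q')\le\Lambda$ have $O(\log2\Lambda)$ possible sizes, with $O(\Lambda^d)$ cubes of each size. Hence, for $p>d+1$,
\begin{equation}\label{eq:omega}
\#\{Q':\omega(Q,Q')\le\Lambda\}\le C\Lambda^{d+1},\qquad
\sum_{Q':\,\omega(Q,Q')>\Lambda}\omega(Q,Q')^{-p}\le C_p\Lambda^{d+1-p}.
\end{equation}

Fix $G\in\oU$. For $g\in L^2(D)$, extend $g$ and $Gg$ by zero and define the distributions
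\[
\rho_g=2g+\Delta(Gg),\qquad\rho=\rho_1\qquad\text{on }\R^d .
\]

\begin{lemma}\label{lem:measure}
If $g\ge0$, then $\rho_g$ is a nonnegative measure on $\overline D$ of mass $2\int g$. For bounded $f$,
\begin{equation}\label{eq:measure}
|\Delta(Gf)|\le\rho_{|f|},\qquad
\rho_{|f|}(\gamma_Q)^2\le\rho(\gamma_Q)\,\rho_{f^2}(\gamma_Q),\qquad
\rho(\gamma_Q)\le C\ell_Q^{d-2}.
\end{equation}
Moreover, $\rho(\gamma_Q)$ depends continuously on $G$.
\end{lemma}
\begin{proof}
Let $g\ge0$, $u=G_\Omega g\ge0$ and $0\le\xi\in C_c^\infty(\R^d)$. Testing the equation with $\xi\min(u/t,1)$ gives $\int\min(u/t,1)\nabla u\cdot\nabla\xi\le\int g\xi$. As $t\downarrow0$ we obtain the classical inequality $g+\Delta u\ge0$ on $\R^d$, which passes to limits in $\oU$. Thus $\rho_g$ is the sum, and $\Delta(Gg)$ the difference, of the nonnegative measures $g+\Delta(Gg)$ and $g$. The mass of $\rho_g$ is $2\int g$ because $Gg$ has compact support.

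Writing $f=f_+-f_-$ proves the first inequality in \eqref{eq:measure}. The second is the Cauchy--Schwarz inequality for the positive linear functional $g\mapsto\rho_g(\gamma_Q)$. Since $0\le G1\le G_D1\le C$, testing $\rho$ with a cutoff function gives $\rho(B(x,r))\le Cr^{d-2}$ for $r\le1$. For $r>1$ the same bound follows from the total mass. Summing over dyadic annuli proves the third inequality. Finally, $G\mapsto\rho(\xi)$ is continuous for smooth $\xi$, and hence for all continuous $\xi$, since the mass is fixed.
\end{proof}

The $j$-th mesh will have accuracy $4^{-j}$. For $j\ge1$ put $N_j=N(4^{-j})$, so that $4N_j\le N_{j+1}\le CN_j$, and define thresholds
\begin{equation}
m_{j,i}=\begin{cases}
2^{-jd}\,2^{(i-j)/2},&d=2,3,\\
16^{-j}/j,&d=4,\\
4^{-j(d-2)},&d\ge5.
\end{cases}
\end{equation}
They are nondecreasing in $i$, and $cm_{j,i}\le m_{j+1,i}\le m_{j,i}$. They also satisfy
\begin{equation}\label{eq:thresholds}
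\sum_{i>j}2^{i(d-4)}\min\big(m_{j,i},2^{-i(d-2)}\big)\le C16^{-j}.
\end{equation}
For $d\le3$, use the first entry of the minimum and sum a geometric series. For $d\ge4$, use the first entry when $i\le2j$ and the second when $i>2j$.

Let $\cH_j$ consist of the cubes of side at least $2^{-j}$ and of the cubes $Q\in\cD_i$, $i>j$, with $\rho(\gamma_Q)>m_{j,i}$. By monotonicity $\cH_j$ is a tree, that is, it contains the ancestors of its members. Its depth is at most $Cj$, by the last inequality in \eqref{eq:measure}. By \eqref{eq:gamma} it has at most $C/m_{j,i}$ cubes at a level $i>j$. Therefore
\begin{equation}\label{eq:tree}
\#\cH_j\le C2^{jd}+C\sum_{j<i\le Cj}m_{j,i}^{-1}\le CN_j .
\end{equation}

We now turn the tree into a slowly graded mesh. Let $\vartheta(t)$ be either the \emph{hard} cutoff $1_{\{t>1\}}$ or the \emph{soft} cutoff $\min(1,(t-1)_+)$. For $Q\in\cD_i$ put $\chi_{j,Q}=1$ if $i\le j$, and $\chi_{j,Q}=\vartheta(\rho(\gamma_Q)/m_{j,i})$ otherwise. Thus $\chi_{j,Q}>0$ exactly when $Q\in\cH_j$. Let $0<\theta\le1/(100d)$. Constants may depend on $\theta$ until it is fixed in \eqref{eq:parameters}.

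\begin{definition}
The \textbf{size function} of level $j$ is
\[
h_j(x)=\theta\min_{Q\in\cH_j}\Big(\frac{\ell_Q}{\chi_{j,Q}}+|x-x_Q|\Big),\qquad x\in\overline D .
\]
The \textbf{mesh} $\cT_j$ is the partition of $D$ into the maximal cubes $S$ with $\ell_S\le h_j(x_S)$. We put $\Pi_j=\sum_{S\in\cT_j}P_S$ and
\[
\cA_j=\{Q:h_j(x_Q)<3\ell_Q\},\qquad\cC_j=\{Q:\ell_Q/2<h_j(x_Q)<3\ell_Q\}.
\]
\end{definition}

The function $h_j$ is $\theta$-Lipschitz, and $\theta2^{-Cj}\le h_j\le2^{-j}/6$. In particular,
\begin{equation}\label{eq:slow}
x,y\in Q,\quad\ell_Q\le9h_j(x)\quad\Longrightarrow\quad|h_j(y)/h_j(x)-1|\le1/10 .
\end{equation}
So every subcube $Q$ of a mesh cube satisfies $\ell_Q\le h_j(x_Q)$, and the cubes of $\cC_j$ have bounded overlap. Comparing a mesh cube with its parent shows that $\cT_j\subset\cC_j$. All mesh cubes and their ancestors lie in $\cA_j$. Since $\chi_{j+1,Q}\ge\chi_{j,Q}$, we have $h_{j+1}\le h_j$. Hence $\cT_{j+1}$ refines $\cT_j$, and $\cA_j\subset\cA_{j+1}$.

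\begin{lemma}\label{lem:mesh}
\emph{(i)} If $Q\in\cD_i$ and $\ell_Q\le2h_j(x_Q)$, then $i>j$ and $\rho(\gamma_Q)\le2m_{j,i}$.

\emph{(ii)} $\#\cA_j\le CN_j$.

\emph{(iii)} Each $S\in\cC_j$ contains at most $C$ cubes of $\cA_{j+1}$ of any given size.
\end{lemma}
\begin{proof}
(i) Otherwise $\chi_{j,Q}=1$, which gives $h_j(x_Q)\le\theta\ell_Q$.

(ii) For $Q\in\cA_j$ there is $R_0\in\cH_j$ with $\ell_{R_0}+|x_Q-x_{R_0}|<3\ell_Q/\theta$. Let $R(Q)\in\cH_j$ be the smallest cube that contains $R_0$ and has side at least $\ell_Q$. Then $\ell_Q\le\ell_{R(Q)}\le C\ell_Q$ and $|x_Q-x_{R(Q)}|\le C\ell_Q$. So $Q\mapsto R(Q)$ is at most $C$-to-one, and \eqref{eq:tree} applies.

(iii) Let $S\in\cD_s$. By (i), $s\ge j+1$ and $\rho(\gamma_S)\le2m_{j,s}$. It suffices to count the cubes $Q\subset S$ in $\cA_{j+1}$ with $\ell_Q\le c\ell_S$, for a small $c$. For these, the cube $R=R(Q)\in\cH_{j+1}$ lies in $3S$ and has a level $i>s$. Thus $\rho(\gamma_R)>m_{j+1,i}\ge cm_{j,s}$. By \eqref{eq:gamma}, each level has at most $C\rho(\gamma_S)/m_{j,s}\le C$ such cubes $R$. Only boundedly many levels $i$ correspond to a given size of $Q$.
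\end{proof}

The next lemma shows that the mesh, although built from $G1$ alone, resolves every solution.

\begin{lemma}\label{lem:approx}
Let $f$ be bounded, $u=Gf$, and $a_Q=\ell_Q^{2-d/2}\rho_{|f|}(\gamma_Q)$. Then
\begin{gather}
\sum_{S\in\cT_j}\sum_{Q\subset S}a_Q^2\le C16^{-j}\norm f^2,\label{eq:asum}\\
\norm{P_{S'}(u-\pi_Su)}\le C\omega(S,S')^{2d+5}a_S\qquad(S,S'\in\cT_j).\label{eq:neighbor}
\end{gather}
Moreover,
\begin{equation}\label{eq:proj}
\norm{G-\Pi_jG}+\norm{G-\Pi_jG\Pi_j}\le C4^{-j}.
\end{equation}
\end{lemma}
\begin{proof}
For a cube $Q\in\cD_i$ occurring in \eqref{eq:asum}, Lemmas \ref{lem:measure} and \ref{lem:mesh}(i) give $i>j$ and
\[
a_Q^2\le C2^{i(d-4)}\min\big(m_{j,i},2^{-i(d-2)}\big)\rho_{f^2}(\gamma_Q).
\]
Since $\sum_{Q\in\cD_i}\rho_{f^2}(\gamma_Q)\le C\norm f^2$, estimate \eqref{eq:asum} follows from \eqref{eq:thresholds}.

Let $\Gamma$ be the fundamental solution of $-\Delta$. Suppose that $\xi$ is bounded, is orthogonal to all polynomials of degree at most two, and is supported in the ball of radius $r=t\ell_Q$ about $x_Q$, where $t\ge1$. Scaling and Taylor's formula, with $|\nabla^3\Gamma(y)|\le C|y|^{-d-1}$, give
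\[
|\Gamma*\xi(y)|\le C\norm\xi_\infty r^2(1+|y-x_Q|/r)^{-d-1}\le C\norm\xi_\infty t^{d+3}\ell_Q^2\gamma_Q(y).
\]
For $d=2$, the constant produced by scaling the logarithm drops out because $\int\xi=0$. As $u$ has compact support, $u=-\Gamma*\Delta u$. Hence, by \eqref{eq:measure},
\begin{equation}\label{eq:moment}
|\ip u\xi|\le C\norm\xi_\infty t^{d+3}\ell_Q^{d/2}a_Q .
\end{equation}

The projection $I-\Pi_j$ is the orthogonal sum of the projections $\sum_{Q'\text{ child of }Q}P_{Q'}-P_Q$ over the cubes $Q$ in \eqref{eq:asum}. A unit vector in the range of the $Q$-th projection is admissible in \eqref{eq:moment}, with $t=\sqrt d$ and $\norm\xi_\infty\le C\ell_Q^{-d/2}$. Thus $\norm{u-\Pi_ju}\le C4^{-j}\norm f$. Density of the bounded functions and self-adjointness give \eqref{eq:proj}.

For \eqref{eq:neighbor}, write $\omega=\omega(S,S')$, and let $v$ be a unit vector in the range of $P_{S'}$. Let $(p_\alpha)$ be a basis of the polynomials of degree at most two that is orthonormal in $L^2(S)$. Then
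\[
\ip{u-\pi_Su}v=\ip u\xi,\qquad\xi=v-\sum_\alpha\ip{p_\alpha}v\,p_\alpha1_S .
\]
This $\xi$ is orthogonal to those polynomials and is supported within distance $\omega\ell_S$ of $x_S$. We have $|p_\alpha|\le C\omega^2\ell_S^{-d/2}$ on $S'$ and $\omega^{-1}\le\ell_{S'}/\ell_S\le\omega$. Hence $\norm\xi_\infty\le C\omega^{2+d/2}\ell_S^{-d/2}$, and \eqref{eq:moment} with $t=\omega$ finishes the proof.
\end{proof}

\subsection{Screened problems}

The matrix of $\Pi_jG\Pi_j$ is dense. To describe it by local data, we penalize averages at the scale of the mesh. Fix a continuous $b:\R\to[0,1]$ that vanishes outside $(1,9)$ and equals $1$ on $[2,8]$. Define
\begin{equation}
B_jv=\sum_Qb\Big(\frac{\ell_Q}{h_j(x_Q)}\Big)\frac{1_Q}{\ell_Q^2|Q|}\int_Qv,\qquad
T_j=(I+GB_j)^{-1}G,\qquad E_j=T_jB_j .
\end{equation}
The inverse exists because $G$ and $B_j$ are nonnegative, and $T_j=G(I+B_jG)^{-1}$ is self-adjoint. A cube that contributes to $B_j$ has $\ell_Q>h_j(x_Q)$, so it is a union of mesh cubes. Consequently
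\begin{equation}\label{eq:identity}
E_j=E_j\Pi_j,\qquad G=T_j+E_jG=T_j+E_jT_j+E_jGE_j^* .
\end{equation}

\begin{lemma}\label{lem:decay}
There are $\kappa>0$ and $C_0\ge1$, depending on $d$ but not on $\theta$, with the following property. If $M\ge1$ and $\theta\le\kappa/(2M)$, then
\begin{gather}
\norm{E_j}\le C_0,\qquad\norm{T_j}\le C_04^{-j},\qquad\norm{\nabla T_jg}\le C_02^{-j}\norm g,\label{eq:bounded}\\
\norm{1_SE_j1_{S'}}+4^j\norm{1_ST_j1_{S'}}\le C(d,\theta,M)\,\omega(S,S')^{-M}\qquad(S,S'\in\cT_j).\label{eq:decay}
\end{gather}
\end{lemma}
\begin{proof}
We drop the index $j$. Keeping $h$ and $B$ fixed and approximating $G$, we may assume that $G=G_\Omega$. Then $v=Tg\in H^1_0(\Omega)$ solves $-\Delta v+Bv=g$ in $\Omega$. The constants up to \eqref{eq:weighted2} do not depend on $\theta$.

By \eqref{eq:slow}, we have $h\asymp\ell_Q$ on each cube that contributes to $B$, so these cubes have bounded overlap. Those with $b=1$ cover $D$: given $x$, take $Q\ni x$ with $3h(x)\le\ell_Q<6h(x)$. The Poincar\'e inequality on these cubes gives
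\begin{equation}\label{eq:coercive}
\norm{z/h}^2\le C\big(\norm{\nabla z}^2+\ip{Bz}z\big),\qquad z\in H^1(D).
\end{equation}
Let $W>0$ be Lipschitz on $\overline D$ with $|\nabla\log W|\le\kappa/h$, where $\kappa\le1$, and put $z=Wv$. On a contributing cube, $W(x)/W(y)=1+O(\kappa)$. Hence
\[
\ip{\nabla v}{\nabla(W^2v)}\ge\norm{\nabla z}^2-\kappa^2\norm{z/h}^2,\qquad
\ip{Bv}{W^2v}\ge\ip{Bz}z-C\kappa\norm{z/h}^2 .
\]
We test the equation with $W^2v$ and use \eqref{eq:coercive}. For $\kappa$ small enough this yields
\begin{equation}\label{eq:weighted}
\norm{\nabla(WTg)}+\norm{h^{-1}WTg}\le C\norm{hWg}.
\end{equation}
If $|\nabla\log W|\le\kappa/(2h)$, then \eqref{eq:weighted} also applies to the weight $hW$. Moreover $\norm{h^2WBg}\le C\norm{Wg}$ by bounded overlap. Therefore
\begin{equation}\label{eq:weighted2}
\norm{WTg}\le C\norm{h^2Wg},\qquad\norm{WEg}\le C\norm{Wg}.
\end{equation}
Taking $W=1$ in \eqref{eq:weighted} and \eqref{eq:weighted2} gives \eqref{eq:bounded}.

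Let $R$ be the smaller of $S,S'$, let $R'$ be the other cube, and put $\lambda(x)=3\ell_R+\theta|x-x_R|$. Then $\lambda\ge h$, so both weights $W=\lambda^{\pm M}$ are admissible in \eqref{eq:weighted2}. On $R$ we have $\lambda\le4\ell_R$. On $R'$ we have $\lambda\ge\max(\ell_{R'}/2,\theta\dist(R,R'))\ge c\theta\,\omega(S,S')\ell_R$. For one of the two signs, $\sup_{S'}W/\inf_SW\le C(d,\theta,M)\omega(S,S')^{-M}$. This proves \eqref{eq:decay}.
\end{proof}

Since $C_0$ does not depend on $\theta$, we can now fix, in this order, a power of two $\beta\ge8C_0^2$ and
\begin{equation}\label{eq:parameters}
M=3d+6+(d+1)\log_2\beta,\qquad\theta=\min\Big(\frac1{100d},\frac\kappa{2M}\Big).
\end{equation}
From here on, constants again depend only on $d$. Let $J\ge2$ be the finest level. For $1\le j<J$ put
\[
\delta_j=\beta^{j-J},\qquad\Lambda_j=2^{(J-j)/(d+1)} .
\]
Thus coarse levels, which have few cubes, get high precision and wide stencils. By \eqref{eq:omega},
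\begin{equation}\label{eq:tail}
\sum_{S':\,\omega(S,S')>\Lambda_j}\omega(S,S')^{2d+5-M}\le C\Lambda_j^{3d+6-M}=C\delta_j .
\end{equation}

\begin{definition}
The \textbf{mask} $\cM_j$ consists of the pairs $(Q,D)$ with $Q\in\cA_{j+1}$, and of the pairs $(Q,Q')\in\cA_{j+1}\times\cA_{j+1}$ for which there are $S,S'\in\cC_j$ with
\[
Q\subset S,\qquad Q'\subset S',\qquad\omega(S,S')\le\Lambda_j,\qquad\ell_{Q'}\ge\delta_j\ell_{S'} .
\]
The \textbf{data of level $j$} are the blocks $P_QT_jP_{Q'}$ and $P_QE_jP_{Q'}$ with $(Q,Q')\in\cM_j$.
\end{definition}

Each block is a matrix of fixed size. By Lemma \ref{lem:mesh} and \eqref{eq:omega} there are at most $CN_j$ choices of $Q$, then $C$ choices of $S$, then $C2^{J-j}$ choices of $S'$, and finally $C(J-j)$ choices of $Q'$. So the number of scalars in the data of level $j$ is at most
\begin{equation}\label{eq:count}
CN_j2^{J-j}(J-j)\le n_j:=CN_J2^{j-J}(J-j).
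\end{equation}

\begin{lemma}\label{lem:step}
Given $h_j$ and $h_{j+1}$, there are operators $T_j^\flat$ and $E_j^\flat=E_j^\flat\Pi_j$ that are fixed linear functions of the data of level $j$ and satisfy
\begin{gather}
\norm{T_j^\flat}\le C4^{-j},\qquad\norm{E_j^\flat}\le C_0+C\delta_j,\qquad\norm{E_j^\flat G-G}\le C4^{-j},\label{eq:flat}\\
\big\lVert\Pi_{j+1}G\Pi_{j+1}-\big(T_j^\flat+E_j^\flat T_j^\flat+E_j^\flat G(E_j^\flat)^*\big)\big\rVert\le C\delta_j4^{-j}.\label{eq:step}
\end{gather}
\end{lemma}
\begin{proof}
We drop the index $j$ and write $\Pi'=\Pi_{j+1}$. The letters $S,S'$ denote cubes of $\cT_j$.

We truncate $E$ after subtracting the local polynomial. For $Q\in\cT_{j+1}$ with $Q\subset S$, define
\[
1_QE^\flat u=P_QEP_D\,\pi_Su+\sum_{S':\,\omega(S,S')\le\Lambda}P_QEP_{S'}(u-\pi_Su).
\]
All the blocks that appear belong to the data, and $E^\flat u$ depends only on $\Pi_ju$. Since $E=E\Pi_j$,
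\begin{equation}\label{eq:remainder}
1_S(\Pi'E-E^\flat)u=\sum_{S':\,\omega(S,S')>\Lambda}\Pi'1_SE1_{S'}\,P_{S'}(u-\pi_Su).
\end{equation}
For any $u$ we have $\norm{P_{S'}(u-\pi_Su)}\le\norm{1_{S'}u}+C\omega(S,S')^{2+d/2}\norm{1_Su}$. So \eqref{eq:decay}, \eqref{eq:tail} and Schur's test give the first of the estimates
\begin{equation}\label{eq:Eerror}
\norm{\Pi'E-E^\flat}\le C\delta,\qquad\norm{(\Pi'E-E^\flat)G}\le C\delta4^{-j}.
\end{equation}
For the second, let $u=Gf$ with $f$ bounded. By \eqref{eq:neighbor}, \eqref{eq:decay} and \eqref{eq:tail}, the norm of \eqref{eq:remainder} is at most $C\delta a_S$. Now square, sum over $S$, and use \eqref{eq:asum}.

To truncate $T$, form a partition $\widetilde\cT$ from $\cT_{j+1}$ as follows. Each cube $Q'\subset S'$ with $\ell_{Q'}<\delta\ell_{S'}$ is replaced by its ancestor of side $\delta\ell_{S'}$. Then $\widetilde\cT\subset\cA_{j+1}$. Put $\widetilde\Pi=\sum_{Q'\in\widetilde\cT}P_{Q'}$ and
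\[
T^\flat=\sum_{\omega(S,S')\le\Lambda}\Pi'1_ST1_{S'}\widetilde\Pi .
\]
This is a sum of blocks of the data. The Poincar\'e inequality on the merged cubes gives $\norm{(\Pi'-\widetilde\Pi)v}\le C\delta2^{-j}\norm{\nabla v}$. By \eqref{eq:bounded} and self-adjointness, $\norm{T(\Pi'-\widetilde\Pi)}\le C\delta4^{-j}$. Schur's test bounds the omitted pairs with $\omega(S,S')>\Lambda$, and we get
\begin{equation}\label{eq:Terror}
\norm{\Pi'T\Pi'-T^\flat}\le C\delta4^{-j}.
\end{equation}

The first two bounds in \eqref{eq:flat} now follow from \eqref{eq:bounded}. The third follows from $\Pi'EG=\Pi'G-\Pi'T$, together with \eqref{eq:proj} and \eqref{eq:Eerror}. Finally, $E=E\Pi'$ because the meshes are nested, so \eqref{eq:identity} gives
\[
\Pi'G\Pi'=\Pi'T\Pi'+(\Pi'E)(\Pi'T\Pi')+(\Pi'E)G(\Pi'E)^* .
\]
Replacing the factors one at a time by means of \eqref{eq:Eerror} and \eqref{eq:Terror} proves \eqref{eq:step}.
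\end{proof}

\subsection{Method}

We obtain accuracy $C4^{-J}$ at cost $CN_J$. The statements in terms of $\eps$ then follow by taking the least $J$ with $C4^{-J}\le\eps$. We shall use twice that
\begin{equation}\label{eq:recursion}
e_1\le\beta^{-J},\quad e_{j+1}\le C_0^2(1+C\delta_j)e_j+C\delta_j4^{-j}\ \ (j<J)\quad\Longrightarrow\quad e_J\le C4^{-J}.
\end{equation}
Indeed, $\prod_j(1+C\delta_j)\le C$, while $C_0^{2J}\beta^{-J}\le8^{-J}$ and $C_0^{2(J-j)}\delta_j4^{-j}\le2^{j-J}4^{-J}$.

\begin{proof}[Proof of Theorem \ref{thm:fast}]
With either cutoff, define
\begin{equation}\label{eq:decoder}
\widehat G_1=\Pi_1G\Pi_1,\qquad
\widehat G_{j+1}=T_j^\flat+E_j^\flat T_j^\flat+E_j^\flat\widehat G_j(E_j^\flat)^* .
\end{equation}
By Lemma \ref{lem:step}, the numbers $e_j=\norm{\Pi_jG\Pi_j-\widehat G_j}$ satisfy the hypothesis of \eqref{eq:recursion}. Together with \eqref{eq:proj}, this gives $\norm{G-\widehat G_J}\le C4^{-J}$.

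In the piecewise quadratic bases, $T_j^\flat$ and $E_j^\flat$ are matrices with $O(n_j)$ nonzero entries. Their inputs are moments on partitions coarser than $\cT_{j+1}$. These are computed from the moments on $\cT_{j+1}$ in $O(N_{j+1})$ operations by ascending the tree. One application of $\widehat G_{j+1}$ calls $\widehat G_j$ once. So the total cost is $C\sum_j(n_j+N_{j+1})\le CN_J$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:dim}]
Use the soft cutoff. Only cubes of side at least $c2^{-CJ}$ can occur, so all index sets below are finite. By Lemma \ref{lem:measure}, the objects $\chi_{j,Q}$, $h_j$, $B_j$, $T_j$ and $E_j$ depend continuously on $G$. The families $\cA_{j+1}$ and $\cC_j$ are defined by strict inequalities, so for each pair $\alpha=(Q,Q')$ the set $\{G:\alpha\in\cM_j\}$ is open in $\oU$. Choose a continuous function $\tau_{j,\alpha}\ge0$ on $\oU$ that is positive exactly on this set.

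Let $F(G)$ be the vector that lists
\begin{itemize}
\item all $\chi_{j,Q}$ with $j\le J$;
\item $\tau_{j,\alpha}$, $\tau_{j,\alpha}P_QT_jP_{Q'}$ and $\tau_{j,\alpha}P_QE_jP_{Q'}$ for all $j<J$ and all $\alpha=(Q,Q')$;
\item $P_QGP_{Q'}$ for the boundedly many cubes that can occur in $\cT_1$.
\end{itemize}
Then $F$ is continuous. By \eqref{eq:tree} and \eqref{eq:count}, $F(G)$ has at most $s$ nonzero entries, for an integer $s\le CN_J$. Let $A$ be a Vandermonde matrix with $2s$ rows and distinct nodes, and put $\phi=AF$. Any set of at most $2s$ columns of $A$ is independent, so $\phi(G)$ determines $F(G)$. In turn $F(G)$ determines the size functions and all the data, hence $\widehat G_J$. Therefore $\phi(G)=\phi(G')$ implies $\norm{G-G'}\le C4^{-J}$.

By compactness there is $\eta>0$ such that $|\phi(G)-\phi(G')|<\eta$ implies $\norm{G-G'}\le2C4^{-J}$. Since $U$ is dense in $\oU$, finitely many open balls $B(\phi(\Omega_k),\eta)$ cover $\phi(\oU)$. Take continuous functions $\lambda_k\ge0$ supported in these balls whose sum is one on $\phi(\oU)$. Then \eqref{eq:dictionary} holds, and $\psi=\sum_k\lambda_kG_{\Omega_k}$ has the required accuracy.
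\end{proof}

Rounding all the data to accuracy $\eps$ would cost an extra logarithm. We avoid it by rounding in a norm adapted to what the coarser levels have already revealed.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:bits}]
Use the hard cutoff, so that $\cH_j$ determines $h_j$. We construct successively finer partitions of $\oU$ into classes. Let $e_j$ be the supremum of $\norm{\Pi_j(G-G')\Pi_j}$ over $G,G'$ in a common class of the $j$-th partition.

A tree with $s$ cubes is described by $2^ds$ bits, which record the children that are present. By \eqref{eq:tree}, the trees $\cH_1,\dots,\cH_J$ therefore cost $CN_J$ bits. Since $\Pi_1$ has bounded rank, another $CJ$ bits specify $\Pi_1G\Pi_1$ accurately enough that $e_1\le\beta^{-J}$. This defines the first partition.

Fix a class of the $j$-th partition and an element $G_0$ of it, and put $r=4^{-j}+e_j$. By \eqref{eq:proj}, the class has diameter at most $Cr$. To $G$ in the class associate
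\[
Z(G)=\big(T_j^\flat,\ rE_j^\flat,\ E_j^\flat G_0\big)\in\mathcal L^3,
\]
where $\mathcal L^3$ has the maximum norm. All these triples lie in one linear space of dimension at most $n_j$. By \eqref{eq:flat} and the identity
\[
E_j^\flat G_0-G_0=(E_j^\flat G-G)+(E_j^\flat-I)(G_0-G),
\]
they lie within distance $Cr$ of $(0,0,G_0)$. By the usual comparison of volumes, we can split the class into at most $(C/\delta_j)^{n_j}$ parts, on each of which $Z$ has diameter at most $\delta_jr$. These parts form the next partition.

Let $G,G'$ lie in the same part, and write $T,E$ and $T',E'$ for their operators $T_j^\flat,E_j^\flat$. Then $\norm{T-T'}\le\delta_jr$, $\norm{E-E'}\le\delta_j$, and
\[
\norm{(E-E')G'}\le\norm{(E-E')G_0}+\norm{E-E'}\,\norm{G'-G_0}\le C\delta_jr .
\]
We subtract the estimates \eqref{eq:step} for $G$ and $G'$, and use
\[
EGE^*-E'G'E'^*=E\Pi_j(G-G')\Pi_jE^*+(E-E')G'E^*+E'G'(E-E')^* .
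\]
This gives $e_{j+1}\le(C_0+C\delta_j)^2e_j+C\delta_j(4^{-j}+e_j)$. By \eqref{eq:recursion} and \eqref{eq:proj}, the classes of the $J$-th partition have diameter at most $C4^{-J}$. The logarithm of their number is at most
\[
CN_J+\sum_{j<J}n_j\log(C/\delta_j)\le CN_J\Big(1+\sum_{k\ge1}k^22^{-k}\Big)\le CN_J .
\]
It remains to choose one open set from each class that meets $U$.
\end{proof}

\section{Examples and lower bounds}\label{sec:examples}

We use two elementary observations. If $\oU$ contains $m$ points at mutual distances greater than $2\eps$, then $\mathsf H(\eps)\ge\log_2m$. If every continuous $\phi:\oU\to\R^n$ identifies two points at distance greater than $2\eps$, then $\mathsf n(\eps)>n$, whatever the decoder.

\subsection{Unions of balls}

\begin{proof}[Proof of the lower bounds for $d=2,3$]
Divide $D$ into $n=q^d$ equal cubes. For $t\in[-1,1]^n$, let $\Omega_t$ be the union of the balls concentric with these cubes and with radii $(2+t_k)/(8q)$. The operator $G_{\Omega_t}$ is block diagonal with respect to the cubes. The norm of the $k$-th block is a fixed multiple of the squared radius. Hence
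\[
\norm{G_{\Omega_t}-G_{\Omega_{t'}}}\ge cn^{-2/d}|t-t'|_\infty .
\]
The $2^n$ vertices give $\mathsf H(cn^{-2/d})\ge n$.

By scaling, $t\mapsto G_{\Omega_t}$ is strongly continuous. It is therefore norm continuous, since $\oU$ is compact. By the Borsuk--Ulam theorem, a continuous encoder into $\R^{n-1}$ identifies $\Omega_t$ and $\Omega_{-t}$ for some $t$ with $|t|_\infty=1$. Thus $\mathsf n(cn^{-2/d})\ge n$.
\end{proof}

The argument needs only continuity of the code in the radii. It therefore applies also to encoders based on signed distance functions or on volume fractions.

\subsection{Regions with many small obstacles}

In higher dimensions, the positions of obstacles of the critical size of Cioranescu and Murat \cite{cm} carry more information. We use the following case of the density theorem of Dal Maso and Mosco \cite{dmm}; see also \cite[Proposition 2.10]{buttazzo}. \emph{For every bounded measurable $V\ge0$, the operator $(-\Delta+V)^{-1}$ with Dirichlet conditions on $\partial D$ is a strong limit of operators $G_\Omega$ with $\Omega\in U$.} By compactness, it belongs to $\oU$.

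\begin{proof}[Proof of the lower bounds for $d\ge4$]
Divide $K=[1/4,3/4]^d$ into $n=q^d$ cubes of side $\ell=1/(2q)$, with $q$ large. Put $r=n^{-1/(d-2)}$ and $R=\sqrt{r\ell}$, so that $\ell/R=R/r\ge n^c$. In the concentric half of the $k$-th cube choose a set $Y_k$ of $L\ge n^c$ points at mutual distances at least $3R$. For $y\in\prod_kY_k$ and $t\in[-1,1]^n$ put
\[
\nu_{y,t}=\frac{c_0}n\sum_{k=1}^n(1+t_k)\frac{1_{B(y_k,r)}}{|B(y_k,r)|},\qquad w_{y,t}=G_D(1-\nu_{y,t}).
\]
The points $y_k$ are $\ell/2$-separated, so
\[
0\le G_D\nu_{y,t}(x)\le\frac{Cc_0}n\sum_k\max(r,|x-y_k|)^{2-d}\le\frac{Cc_0}n\big(r^{2-d}+\ell^{-d}\big)\le Cc_0 .
\]
Fix $c_0$ so small that $w_{y,t}\ge c>0$ on $K$. Let $V=\nu_{y,t}/w_{y,t}$ on $K$ and $V=0$ elsewhere. Then $G_{y,t}=(-\Delta+V)^{-1}$ belongs to $\oU$, depends continuously on $t$, and satisfies $G_{y,t}1=w_{y,t}$. For $\xi\in C_c^\infty(D)$ it follows that
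\begin{equation}\label{eq:duality}
|\ip{\nu_{y,t}-\nu_{y',t'}}\xi|=|\ip{w_{y,t}-w_{y',t'}}{\Delta\xi}|\le\norm{G_{y,t}-G_{y',t'}}\,\norm{\Delta\xi}.
\end{equation}

Let $\zeta$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\xi_0(x)=\zeta(|x|/r-1)$ for $d\ge5$, and $\xi_0(x)=\zeta(\log(|x|/r)/\log(R/r))$ for $d=4$. Then $\xi_0=1$ on $B(0,r)$ and $\xi_0=0$ outside $B(0,R)$. The integral $\int|\Delta\xi_0|^2$ is at most $Cr^{d-4}$ for $d\ge5$ and at most $C/\log n$ for $d=4$. Thus, for $|s_k|\le1$,
\begin{equation}\label{eq:test}
\Big\lVert\Delta\sum_ks_k\xi_0(\cdot-y_k)\Big\rVert\le\frac C{\eps_n},\qquad
\eps_n=\begin{cases}(n^{-1}\log n)^{1/2},&d=4,\\ n^{-1/(d-2)},&d\ge5.\end{cases}
\end{equation}

For the entropy, take $t=0$. At most $2^nL^{n/2}$ configurations differ from a given one in fewer than $n/2$ places. A greedy choice therefore gives at least $(\sqrt L/2)^n$ configurations that differ pairwise in at least $n/2$ places. For two of them, take $s_k=1$ where $y_k\ne y'_k$ and $s_k=0$ elsewhere. The left side of \eqref{eq:duality} is then at least $c_0/2$, so the two operators are at distance at least $c\eps_n$. Hence $\mathsf H(c\eps_n)\ge cn\log n$, which gives $\mathsf H(\eps)\ge cN(\eps)$.

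For the encoding dimension, fix $y$ and let $m=\lfloor n/2\rfloor$. The $m$-skeleton of $[-1,1]^n$ is $(m-1)$-connected, and $t\mapsto-t$ acts freely on it. So there is an odd continuous map from the sphere $S^m$ into this skeleton \cite[Section 5.3]{matousek}. By the Borsuk--Ulam theorem, a continuous encoder into $\R^m$ identifies $G_{y,t}$ and $G_{y,-t}$ for some $t$ with at least $n/2$ coordinates equal to $\pm1$. With $s_k=t_k$, the left side of \eqref{eq:duality} is $2c_0|t|^2/n\ge c_0$. Hence $\mathsf n(c\eps_n)>m$, which gives $\mathsf n(\eps)\ge cN(\eps)/\log(1/\eps)$.
\end{proof}

\subsection{Polar regions}

We finally justify the comparison with the encoder of \cite{xjt,xjt2}. That encoder records the boundary in $n$ fixed unit directions $e_1,\dots,e_n$ from the centroid. Let $B$ be the ball of radius $1/4$ about the center of $D$. Let $\Omega\subset B$ be the polar region with the same center and radial function
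\[
e\mapsto\tfrac14-a\dist(e,\{\pm e_1,\dots,\pm e_n\}),\qquad0<a\le\tfrac1{16}.
\]
This function is even and $a$-Lipschitz, so $\Omega$ and $B$ have the same centroid and the same code. The distance above is at least $cn^{-1/(d-1)}$ on half of the sphere. By Galerkin orthogonality,
\[
\norm{G_B-G_\Omega}\ge\ip{(G_B-G_\Omega)1}1=\norm{\nabla(G_B1-G_\Omega1)}^2\ge\int_{B\setminus\Omega}|\nabla G_B1|^2\ge ca\,n^{-1/(d-1)} .
\]
So no decoder based on $n$ radii has a better worst-case rate than $n^{-1/(d-1)}$ on Lipschitz polar regions. Theorem \ref{thm:dim} reaches this rate on all open sets when $d=2$, and improves on it when $d\ge3$.

\section{Conclusions}\label{sec:concl}

We have determined the order of the amount of information that the Dirichlet solution operator carries about an arbitrary domain. In two and three dimensions, order $\eps^{-d/2}$ bits, or the same order of continuously varying real numbers, are necessary and sufficient. By Weyl's law, this is also the order of the number of eigenvalues of $G_D$ that exceed $\eps$. No reference domain, boundary regularity or control of the topology is needed to attain it.

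The results concern the length of the code and the cost of using it. Computing our code requires solving PDEs on $\Omega$, namely for $G_\Omega1$ and for the screened problems, so it is much more expensive than sampling radii. We do not bound the size of a trained branch network or the number of training samples. For $d\ge4$, a factor $\log(1/\eps)$ remains between the two bounds for the encoding dimension.

\appendix
\section{Variable coefficients and boundary values}\label{app}

Let $k\in W^{2,\infty}(D)$ with $k\ge k_0>0$ and $\norm k_{W^{2,\infty}}\le k_1$. For $f\in L^2(D)$ and $g\in H^2(D)$, let $u_\Omega\in g+H^1_0(\Omega)$ solve $-\nabla\cdot(k\nabla u_\Omega)=f$ in $\Omega$. Thus $u_\Omega=g$ outside $\Omega$.

\begin{theorem}
For all $\Omega,\Omega'\in U$,
\[
\norm{u_\Omega-u_{\Omega'}}\le C(d,k_0,k_1)\,\norm{G_\Omega-G_{\Omega'}}\,\big(\norm f+\norm g_{H^2}\big).
\]
Consequently, the codes of Theorems \ref{thm:bits} and \ref{thm:dim} determine $u_\Omega$ with error $C(d,k_0,k_1)\,\eps(\norm f+\norm g_{H^2})$, simultaneously for all such $k$, $f$ and $g$.
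\end{theorem}
\begin{proof}
Let $G_{k,\Omega}$ be the solution operator with zero boundary values. Then $u_\Omega=g+G_{k,\Omega}(f+\nabla\cdot(k\nabla g))$. Put $R_\Omega=\sqrt k\,G_{k,\Omega}\sqrt k$ and $V=\Delta\sqrt k/\sqrt k$. Both $\norm{R_\Omega}$ and $\norm V_\infty$ are bounded in terms of $d,k_0,k_1$. The Liouville identity
\[
-\nabla\cdot(k\nabla u)=\sqrt k\,(-\Delta+V)(\sqrt k\,u)
\]
gives $R_\Omega=G_\Omega(I-VR_\Omega)$. Taking adjoints gives $R_\Omega=(I-R_\Omega V)G_\Omega$. Hence
\[
R_\Omega-R_{\Omega'}=(I-R_\Omega V)(G_\Omega-G_{\Omega'})(I-VR_{\Omega'}),
\]
which proves the estimate. For the code of Theorem \ref{thm:bits}, solve the problem on the domain that the code names. For the code of Theorem \ref{thm:dim}, use $\sum_i\lambda_i(\phi(\Omega))u_{\Omega_i}$ and \eqref{eq:dictionary}.
\end{proof}

The case $k=1$, $g=0$ shows that the lower bounds on the length of the code remain valid for this larger problem.

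\end{document}
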